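# The Teacher's Clock: Limits of Knowledge Transfer in Tabular Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher policy is usually given a weight that fades during training. This work determines how the rate of fading controls the worst-case training time of REPAINT, which combines kickstarting with advantage-based selection of teacher samples. We consider tabular softmax policies, exact advantages and gradients, and small steps. For cross-entropy weights $\beta(t)=O(t^{-0.9})$, we construct a task of horizon $H$ and polynomial size on which learning requires the clock $\log\log t+H^{-1}\int\beta/\log t$ to advance by $\Omega(H)$. This holds for every teacher, including an optimal one, and every bounded selection rule that keeps only nonnegative advantages. An upper bound matches it within a constant factor, after a polynomial initial period, if the teacher gives optimal actions constant probability and selection ends in that period. In particular, geometric decay leaves the worst-case time at $\exp\exp\Theta(H)$. We also construct a task and a schedule for which an optimal teacher turns polynomial training time into doubly exponential training time.

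## 1. Introduction

Knowledge transfer in reinforcement learning (RL) uses a trained teacher to shorten the training of a student. The REPAINT algorithm of Tao et al. (2021) does this in two ways. *Kickstarting* adds a cross-entropy term of weight $\beta_k$ that pulls the student toward the teacher. *Instance transfer* reinforces the teacher samples whose advantage reaches a threshold. The reported experiments use $\beta_{k+1}=0.95\beta_k$ and stop the transfer after an initial phase. They show shorter training with similar and with dissimilar teachers.

The accompanying theory concerns local convergence and a gradient-based stopping criterion, with selection turned off. It does not bound the time needed to reach a good return. Tao et al. also observe that faster decay of $\beta_k$ can lengthen training, and they leave the choice of schedule as future work. It is natural to ask how much a better teacher, a better selection rule or a better schedule can guarantee.

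In this work, we answer this question for tabular softmax policies with exact gradients and small steps. Our contributions are as follows. (1) For schedules bounded by $O(t^{-0.9})$, we prove a lower bound on training time that depends on the schedule through a single clock. It holds for every teacher and every bounded rule that selects nonnegative advantages. (2) We prove an upper bound in terms of the same kind of clock, for acyclic tasks with full-support start distributions, once instance transfer has stopped. The two bounds match on our hard task for both the uniform and the optimal teacher. (3) We give a task that is learned from scratch in polynomial time, but needs doubly exponential time after a polynomially long phase with an optimal teacher.

## 2. Related Work: Teachers and Slow Policy Gradients

The closest work is that of Li et al. (2021). They show that softmax policy gradient without a teacher can need $|S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. Our chain is a simplified episodic version of theirs. We take three ideas from them: alternating two-action and three-action states, replicating states to create an initial delay, and raising that delay to a power at each stage. Without a teacher, our Theorem 1 is an episodic form of their result, and we do not claim that case as new. What is new is the control of an arbitrary teacher and selection rule, the tight dependence on the schedule, and the separation in Theorem 3.

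Kickstarting is due to Schmitt et al. (2018). With a uniform teacher it is a log barrier weighted by the student's state visits. For discounted tasks and a barrier with fixed state weights, Agarwal et al. (2021) prove a polynomial bound of order $\epsilon^{-2}$. They also prove that small unregularized steps never lower any value, and our Lemma A.1 extends that argument. Mei et al. (2020) obtain an unregularized $O(1/t)$ rate whose constant depends on the trajectory. Czarnecki et al. (2019) show that student-driven distillation is in general not a gradient field, so the usual ascent argument is unavailable here. Mei and Osband (2026) accelerate escape from suboptimal corners with a gate that also suppresses harmful on-policy terms. That update lies outside the class we study.

A distillation step toward a better teacher can lower the student's return (Agrawal et al., 2026; Sabbaghi et al., 2026). Theorem 3 concerns the whole training time, with a teacher that is optimal at every state. We know of no earlier separation of this kind.

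## 3. Background: REPAINT with an Exact Critic

A *task* is a finite, acyclic, undiscounted Markov decision process with at most $m$ actions per state. Episodes last at most $H$ steps, and the total reward from any state lies in $[-H,H]$. The start distribution satisfies $\rho(s)\ge\rho_{\min}>0$ at every nonterminal state. The *height* of a state is the largest number of steps that an episode started there can take. Let $d^\pi(s)\in[\rho(s),1]$ be the probability that policy $\pi$ visits $s$. We fix a deterministic policy $a^*$ that is optimal at every state, with value $V^*$.

The teacher is a fixed policy $\mu$. The student is $\pi_k(j\mid s)\propto e^{\theta_k(s,j)}$, with $\theta_0=0$. Its exact values and advantages are $V_k,Q_k,A_k$. The update is $\theta_{k+1}=\theta_k+\alpha g_k$, and $t_k=\alpha k$ is the *training time*. We often omit the state and the iteration. With $d=d^{\pi_k}(s)$ and $x^\pm=\max\{\pm x,0\}$, the update direction for action $j$ is

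$$
g_j=d\,\pi_jA_j+d\,\beta_k(\mu_j-\pi_j)+d^\mu\sum_i\chi_i\,\pi_iA_i^+\big(\mathbf 1\{i=j\}-\pi_j\big).\tag{1}
$$

The three terms are the policy gradient, kickstarting and instance transfer. Algorithm 1 of Tao et al., with losses summed over an episode, exact advantages and threshold $\zeta\ge0$, has expected update (1) with $\alpha=\alpha_1$ and

$$
\chi_i=\frac{\alpha_2}{\alpha_1}\,\mathbf 1\{A_i\ge\zeta\}\,\mathbf 1\{\pi_i<(1+\epsilon_{\rm clip})\mu_i\}.
$$

We allow any *selection weights* $\chi_k(s,i)\in[0,K]$, where $K\ge1$. This includes changing thresholds, ranking rules among nonnegative advantages, and removal of the clip. Throughout, $0\le\beta_k\le1/4$ and $\alpha\le1/(50KH)$. A schedule is *fading* if

$$
\beta_k\le K(1+t_k)^{-0.9}\qquad\text{for all }k.\tag{2}
$$

A large $K$ allows a long initial phase at full weight. Neither $\beta_k$ nor $\chi_k$ has to be monotone, and both may be chosen adaptively.

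## 4. The Hard Tasks

Both tasks consist of a chain attached to a trigger. Fix $n\ge1$ and a prize $J\ge4n$, and put $\eta=1/(4J)$.

### 4.1. The Chain: Amplifying a Delay

For $h=1,\dots,n$, the chain has a *gate* $u_h$ and a state $s_h$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $u_h$ | go | $-1$ | $s_{h-1}$ |
| $u_h$ | stop | $0$ | end |
| $s_h$ | 1 | $-1$ | $u_h$ |
| $s_h$ | 2 | $0$ | $u_h$ with probability $\eta$, otherwise end |
| $s_h$ | 3 | $0$ | end |

Writing $z=V(u_h)$, the action values at $s_h$ are

$$
Q_1=z-1,\qquad Q_2=\eta z\le\tfrac14,\qquad Q_3=0.\tag{3}
$$

### 4.2. The Trigger: Creating the First Delay

A *leaf* is a state with two actions, $+$ and $-$, which pay $+J$ and $-J$ and end the episode.

* In the *simple trigger*, $s_0$ has one action. It leads to one of $M$ leaves, chosen uniformly.
* In the *forked trigger*, $s_0$ has two actions. Action $\mathrm L$ leads to one of $M_1$ left leaves, and action $\mathrm R$ leads to one of $M_2\le M_1$ right leaves, again uniformly.

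In both cases $V^*(s_h)=J-2h$, and the optimal chain actions are go and 1.

### 4.3. Discussion

The following description is informal. Until the prize becomes visible at $s_{h-1}$, action 1 looks bad at $s_h$ and its logit falls. Suppose the prize appears at time $\tau$. Action 2 then gains on action 3, which pushes the probability of action 1 down further. Recovery by policy gradient takes a time polynomially larger than $\tau$.

Instance transfer does not repair this, because its push on an action is proportional to the student's probability of that action. Kickstarting has no such factor. However, it must undo a logit deficit of order $\log\tau$ at a state visited with probability $O(1/n)$. It must also do so separately at every stage.

## 5. Theoretical Results

The proofs are in Appendices A–D. For $\nu\in[0,1]$ and $3\le T\le t$, define the *clock*

$$
\Lambda_\nu(T,t)=\log\frac{\log t}{\log T}+\nu\sum_{k:\;T\le t_k<t}\frac{\alpha\beta_k}{\log t_k}.
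$$

It is additive over adjacent time intervals. The letters $c,C$ denote positive absolute constants.

### 5.1. Convergence Results

**Theorem 1 (lower bound).** *Let $H\ge C$ and $K\ge1$. There are a task with $m=3$ and a time $T_0$, with $|S|,\ 1/\rho_{\min},\ T_0\le(KH)^C$, such that the following holds. For every teacher, every fading schedule, all selection weights and every $\alpha\le(KH)^{-C}$,*

$$
\mathbb E_{s\sim\rho}\big[V^*(s)-V_k(s)\big]\ge cH\qquad\text{whenever }t_k\le T_0\text{ or }\Lambda_{1/H}(T_0,t_k)\le cH.
$$

*In this task, every state of height at least two has $\rho(s)\ge1/H$.*

The next theorem shows that this clock is the right one.

**Theorem 2 (upper bound).** *Take any task, any fading schedule and $\epsilon\in(0,1]$. Suppose $\rho(s)\mu(a^*(s)\mid s)\ge\nu$ at every state of height at least two. Let $T_1\ge(2mKH/(\epsilon\rho_{\min}))^{Cm}$, suppose $\chi_k=0$ for $t_k\ge T_1$, and put $T_2=T_1^{m+2}$. Then*

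$$
\|V^*-V_k\|_\infty\le\epsilon\qquad\text{whenever }t_k\ge T_2\text{ and }\Lambda_\nu(T_2,t_k)\ge(m+2)^2H.
$$

On the task of Theorem 1, both the uniform and the optimal teacher allow $\nu=1/(3H)$. Moreover, $\Lambda_{1/(3H)}\ge\Lambda_{1/H}/3$. Apart from the polynomial initial periods, a clock advance of order $H$ is therefore necessary and sufficient for either teacher.

The proof of Theorem 2 also covers a constant weight, where it gives a nearly linear dependence on $1/\epsilon$.

**Corollary.** *Let $\chi\equiv0$, $K=1$ and $\epsilon\in(0,1]$. Suppose $\rho(s)\mu(a^*(s)\mid s)\ge\nu>0$ at every state. Put $\ell=C\log(2mH/(\nu\epsilon))$ and $\beta_k\equiv\nu\epsilon/(9mH^3\ell)$. Then $\|V^*-V_k\|_\infty\le\epsilon$ at an iteration with $t_k\le27m^2H^4\ell^2/(\nu^2\epsilon)$.*

### 5.2. Optimal Teacher *vs.* No Teacher

Theorem 1 shows that an optimal teacher may fail to remove a long delay. Such a teacher can also cause the delay.

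**Theorem 3 (negative transfer).** *Let $n\ge C$, $K\ge1$ and $p=(Kn)^C$. There is a task with $m=3$, $H=2n^5$, episodes of at most $2n+2$ steps, and $|S|,\ 1/\rho_{\min}\le p$. There are also a deterministic teacher that is optimal at every state, a weight $\beta\in[1/p,1/4]$ and a duration $T\le p$. For every $\alpha\le1/p$ they satisfy the following.*

*(a) Without transfer ($\beta_k\equiv0$, $\chi\equiv0$), $\|V^*-V_k\|_\infty\le1$ for all $t_k\ge p$.*

*(b) With $\beta_k=\beta\,\mathbf 1\{t_k<T\}$ and any selection weights, $\|V^*-V_k\|_\infty\ge H/5$ for all $t_k\le\exp(\exp(n/1000))$.*

The task uses the forked trigger. Both branches are optimal, but the teacher chooses the one that is slower to learn. This postpones the discovery of the prize, and the chain amplifies the delay. Since the teacher is optimal for the target task itself, no condition on the similarity of source and target tasks can rule this out.

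## 6. Summary and Future Work

We have shown that the schedule governs the worst-case training time of update (1). Table 1 evaluates the clock for several schedules. Its lower bounds hold for every teacher and all selection weights. Its upper bounds hold if the teacher gives optimal actions probability at least $1/3$ and instance transfer ends by a fixed polynomial time.

*Table 1. Training time to reach error 1 on the task of Theorem 1, for fixed $K$ and a fixed schedule, as $H\to\infty$. Implied constants may depend on the schedule.*

| Weight at large time $t$ | Clock $\Lambda_{1/H}$, up to constants and the initial period | Training time |
|---|---|---|
| zero, geometric, or $O(1/t)$ | $\log\log t$ | $\exp\exp\Theta(H)$ |
| $(\log t)^q/t$, with $q>0$ | $\log\log t+(\log t)^q/H$ | $\exp\Theta(H^{2/q})$ |
| $t^{-q}$, with $q<1$ close enough to 1 | $\log\log t+t^{1-q}/(H\log t)$ | $\Theta\big((H^2\log H)^{1/(1-q)}\big)$ |

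These are worst-case statements about plain gradient steps with an exact critic. They do not contradict the experiments of Tao et al. In Theorem 3, the schedule is chosen together with the task, and the states with large error have inverse-polynomial start probability. Sampled gradients, adaptive optimizers, selection of negative advantages, and an upper bound with permanent instance transfer are not treated here.

## A. One-Step Estimates

Put $G=5KH$, so that $\alpha G\le0.1$. Write $\Delta$ for the change in one iteration, and $B(k,l)=\sum_{k\le i<l}\alpha\beta_i$. At a fixed state and iteration, let $\kappa_j=d^\mu\chi_j\in[0,K]$ and define

$$
W=\sum_j\kappa_j\pi_jA_j^+\ge0,\qquad E_j=dA_j+\kappa_jA_j^+-W-d\beta.
$$

Then (1) reads $g_j=\pi_jE_j+d\beta\mu_j$. Since $|A_j|\le2H$, both $|E_j|$ and $|g_j|$ are at most $G\max\{d,d^\mu\}\le G$.

The $g_j$ sum to zero, so the logits at each state do too. Put $y_j=e^{-\theta_j}$ and $Z=\sum_j1/y_j$. Then

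$$
\prod_jy_j=1,\qquad Z\ge1,\qquad\pi_j=\frac1{Zy_j}.
$$

Using $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$
-\frac{\alpha E_j}{Z}-\alpha d\beta y_j\ \le\ \Delta y_j\ \le\ \frac{-\alpha E_j+\alpha^2E_j^2}{Z}\ \le\ \frac{2\alpha E_j^-}{Z}.\tag{4}
$$

Hence, with $Y(t)=1+2Gt$, at iteration $k$ we have

$$
y_j\le Y(t_k),\qquad-\log Y(t_k)\le\theta_j\le(m-1)\log Y(t_k).\tag{5}
$$

**Lemma A.1.** *Suppose that at a given state and iteration $k$, either $\chi=0$ or at most one action has positive advantage. Then the updated policy $\pi'$ satisfies $\sum_j\pi'_jA_j\ge-\alpha\beta_k^2$.*

*Proof.* Let $x_j=\pi_jA_j$, so $\sum_jx_j=0$. The instance term of $g_j$ is $\kappa_jx_j^+-\pi_jW$. If $\chi=0$ or no advantage is positive, this term vanishes. If only action $i$ has positive advantage, the term equals $(1-\pi_i)W\ge0$ for $j=i$ and is nonpositive for $j\ne i$. In every case its product with $x_j$ is nonnegative. Therefore

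$$
x_jg_j\ge d\big(x_j^2-\beta|x_j||\mu_j-\pi_j|\big)\ge-\beta^2(\mu_j-\pi_j)^2/4.
$$

Now

$$
\sum_j\pi'_jA_j=\frac{\sum_jx_j(e^{\alpha g_j}-1)}{\sum_j\pi_je^{\alpha g_j}}.
$$

Each $e^{\alpha g_j}-1$ equals $\alpha g_j$ times a factor in $(0,e^{0.1}]$, and the denominator is at least $e^{-0.1}$. The claim follows from $\sum_j(\mu_j-\pi_j)^2\le2$. ∎

We use the lemma through the identity

$$
\Delta V(s)=\sum_j\pi'_jA_j+\sum_j\pi'_j\,\mathbb E\big[\Delta V(s')\mid s,j\big].\tag{6}
$$

If the lemma applies at $s$ and at all states reachable from $s$, then $\Delta V(s)\ge-H\alpha\beta_k^2$. For a fading schedule and $T\ge1$, comparison with an integral gives

$$
H\sum_{k:\,t_k\ge T}\alpha\beta_k^2\le2HK^2T^{-0.8}.\tag{7}
$$

## B. Delay Along the Chain

The chain cannot be entered from the trigger. Its evolution therefore depends on the trigger only through the sequence $v_k=V_k(s_0)$, which we treat as an arbitrary input. Let $T_0=G^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

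**Assumption B.1.** We have $H\ge J+2n$ and $\alpha\le1/T_0$. The schedule is fading, and each chain state has start probability $1/(3n)$. The input satisfies $|v_k|\le J$, and

$$
v_k\le\tfrac12\ \text{ if }t_k\le T_0,\qquad v_{k+1}\ge v_k-\alpha\beta_k^2\ \text{ if }t_k\ge T_0.
$$

In this appendix, $X\lesssim X'$ means $X\le G^CX'$ for an absolute constant $C$ that does not depend on $C_0$. For example, $B(0,k)+\log Y(t_k)\lesssim(1+t_k)^{0.1}$.

We first show that no teacher can sustain an action that looks bad.

**Lemma B.2.** *Under Assumption B.1, fix a chain state with $m_s\in\{2,3\}$ actions, an action $i$, a number $\delta\in(0,1]$ and $N\le\infty$. Suppose $Q_j-Q_i\ge\max\{\delta,m_s\beta_k\}$ for all $j\ne i$ at all iterations $k<N$. Then for every finite $k\le N$:*

*(a) $\pi_i(k)\le2/3$.*

*(b) $\sum_{l<k}\alpha\,\pi_i(l)|A_i(l)|\lesssim(1+t_k)^{0.1}$.*

*(c) If $y_i/Z\ge\lambda$ at all iterations before $k$, where $0<\lambda\le1$, then $y_i(k)^2\gtrsim\delta\lambda(1+t_k)^{0.9}$.*

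*Proof.* Before iteration $N$ we have $A_i\le-(1-\pi_i)\max\{\delta,m_s\beta\}$.

(a) Suppose $i$ has a largest logit, so that $\pi_i\ge1/m_s$. Then $f:=\pi_iA_i+\beta(1-\pi_i)\le0$. For $j\ne i$,

$$
g_i\le df-\pi_iW,\qquad g_j\ge d\pi_j(A_j-\beta)-\pi_iW.
$$

If $A_j\ge\beta$, then $\pi_j(A_j-\beta)\ge0\ge f$. Otherwise,

$$
\pi_j(A_j-\beta)\ge\pi_i(A_j-\beta)\ge\pi_iA_i+\pi_i(m_s-1)\beta\ge f.
$$

Thus $g_i\le g_j$. The quantity $\theta_i-\max_{j\ne i}\theta_j$ starts at zero, does not increase when it is nonnegative, and changes by at most $2\alpha G\le0.2$ per step. It therefore stays at most $0.2$, which gives (a).

(b) We have $g_i\le-\pi_i|A_i|/(3n)+\beta$. Sum this inequality and use the lower bound on $\theta_i$ in (5).

(c) By (a), $|A_i|\ge\delta/3$. Put $a=2\delta\lambda/(9n)$. From $e^{-2\alpha g_i}\ge1-2\alpha g_i$ and $y_i^2\pi_i=y_i/Z$, we get

$$
y_i(l+1)^2\ge(1-2\alpha\beta_l)\,y_i(l)^2+\alpha a\qquad(l<k).
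$$

Let $w_l=a(1+t_l)^{0.9}/(1+2K)$. Then $w_0\le1$, and (2) gives

$$
w_{l+1}\le w_l+\frac{\alpha a}{1+2K}\le(1-2\alpha\beta_l)w_l+\alpha a.
$$

By induction, $y_i(k)^2\ge w_k$. ∎

For $0\le h\le n$, let $N_h$ be the first iteration with $V_k(s_h)>1/2$, possibly infinite. Put $\tau_h=\alpha N_h$. If $V_k(s_{h-1})\le1/2$, then $V_k(u_h)\le0$, and so $V_k(s_h)\le0$. Hence

$$
V_k(s_h)>\tfrac12\ \Longrightarrow\ V_k(s_{h-1})>\tfrac12,\tag{8}
$$

and $T_0<\tau_0\le\tau_1\le\dots\le\tau_n$.

**Proposition B.3.** *Under Assumption B.1, for every teacher and all selection weights, $\Lambda_{1/n}(\tau_{h-1},\tau_h)\ge10^{-3}$ whenever $h\ge1$ and $N_h<\infty$.*

*Proof.* Write $N=N_{h-1}$, $\tau=\tau_{h-1}$ and $z=V_k(u_h)$. Define

$$
R=\frac{3n(K+1)}{\eta},\qquad\xi=\frac1{36nRK}.
$$

Both $R$ and $1/\xi$ are $\lesssim1$. Below, $y_1,y_2,y_3$ refer to the state $s_h$. Since $\tau\ge G^{C_0}$, a large $C_0$ lets us absorb each factor that is $\lesssim1$ into a small fixed power of $\tau$.

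**Step 1: the logits at iteration $N$.** Before iteration $N$, Lemma B.2 applies to action go at $u_h$ with $\delta=1/2$. Since $z=\pi_{\rm go}Q_{\rm go}$ and $A_{\rm go}=(1-\pi_{\rm go})Q_{\rm go}$, we have $|z|\le3\pi_{\rm go}|A_{\rm go}|$. Also $z\le0$, so by (3) the lemma applies to action 1 at $s_h$ with $\delta=1$. Part (b) now gives

$$
\sum_{k<N}\alpha\big(|z|+\pi_1|A_1|\big)\lesssim\tau^{0.1}.
$$

At these iterations $V(s_h)\le0$, so $A_2,A_3\ge-|z|$. Hence

$$
W\le K\sum_j\pi_jA_j^+=K\sum_j\pi_jA_j^-\le K\big(\pi_1|A_1|+|z|\big).
$$

For $j=2,3$ we have $E_j^-\le|z|+W+\beta$. By (4), $y_2,y_3\lesssim\tau^{0.1}$ at all iterations up to $N$.

Next, $y_1(y_2+y_3)/Z=1-\pi_1\ge1/3$. Lemma B.2(c) thus applies with $\lambda\gtrsim\tau^{-0.1}$ and gives $y_1(N)^2\gtrsim\tau^{0.8}$. We conclude that

$$
y_1(N)\ge\tau^{0.39},\qquad y_2(N),\,y_3(N)\le\tau^{0.11}.\tag{9}
$$

**Step 2: $z\ge-\xi$ at all iterations $k\ge N$.** Suppose $V_k(s_{h-1})>1/2$. By (8), $V_k(s_i)>1/2$ for all $i\le h-1$, and in particular $t_k>T_0$. By (3), only action 1 can then have positive advantage at $s_1,\dots,s_{h-1}$. Each gate has two actions, so at most one of them has positive advantage. Lemma A.1, identity (6) and the assumption on $v_k$ give

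$$
\Delta V(s_{h-1})\ge-H\alpha\beta_k^2.
$$

By (7), these losses total at most $\xi/2$.

Let $N'$ be the first iteration with $V_k(s_{h-1})\ge1-\xi/2$. By induction, $V_k(s_{h-1})\ge1-\xi$ for all $k\ge N'$. So $z\ge-\xi$ at those iterations.

Before $N'$, action go at $u_h$ is worse than stop by at least $\xi/2$. This margin is at least $1/2\ge2\beta_k$ while $t_k\le T_0$, and afterwards $\xi/2\ge2\beta_k$ by (2). At a gate, $y_{\rm go}/Z=1-\pi_{\rm go}$. Lemma B.2 with $\delta=\xi/2$ and $\lambda=1/3$ therefore gives

$$
\pi_{\rm go}\le y_{\rm go}^{-2}\lesssim(1+t_k)^{-0.9}.
$$

Hence $z\ge-H\pi_{\rm go}\ge-\xi$ for $N\le k<N'$ as well.

**Step 3: a potential that selection cannot lower.** Let $P=y_1+R(y_3-y_2)$. We claim that at any iteration $k\ge N$ with $\pi_1\le\xi/2$,

$$
\Delta P\ge-\alpha d\beta\,(y_1+Ry_3).\tag{10}
$$

By Step 2, $V(s_h)=\pi_1(z-1)+\pi_2\eta z\ge-2\xi$. Thus $A_3\le2\xi$ and $A_1\le z-1/2$. It follows that

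$$
E_1\le(K+1)z^+-\frac d2,\qquad E_2-E_3\ge d\eta z-KA_3^+\ge d\eta z^+-3K\xi.
$$

By (4),

$$
\Delta P\ge\frac\alpha Z\Big[-E_1+R(E_2-E_3)-R\alpha G^2\Big]-\alpha d\beta(y_1+Ry_3).
$$

Since $d\ge1/(3n)$, we have $Rd\eta\ge K+1$. The bracket is therefore at least

$$
\frac1{6n}-3RK\xi-R\alpha G^2=\frac1{12n}-R\alpha G^2\ge0,
$$

where the last step uses $\alpha\le G^{-C_0}$. This proves (10).

**Step 4: the delay.** Suppose $\Lambda_{1/n}(\tau,\tau_h)<10^{-3}$. Then

$$
\tau_h\le\tau^{1.01},\qquad B(N,N_h)\le0.00101\,n\log\tau.\tag{11}
$$

Before iteration $N_h$, the gates $u_{h+1},\dots,u_n$ have $\pi_{\rm go}\le2/3$ by Lemma B.2(a). Hence

$$
d(s_i)\le\frac1{3n}+\frac23\Big(\frac1{3n}+d(s_{i+1})\Big)\qquad(h\le i<n).
$$

Together with $d(s_n)=1/(3n)$, this gives $d(s_h)\le2/n$.

We show by induction that, for $N\le k\le N_h$,

$$
y_1(k)\ge\tau^{0.36},\qquad y_2(k),\,y_3(k)\le\tau^{0.33}.\tag{12}
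$$

The case $k=N$ follows from (9). Assume (12) on $[N,k)$.

For $\{j,j'\}=\{2,3\}$, we have $1/Z\le y_j$ and $y_j/Z\le y_jy_{j'}=1/y_1$. By (4), $\Delta y_j\le2\alpha G/Z$, and so $\Delta(y_j^2)\le5\alpha G/y_1$. With (9) and (11), this yields

$$
y_j(k)^2\le\tau^{0.22}+5G\tau^{0.65}\le\tau^{0.66}.
$$

On $[N,k)$ we have $\pi_1\le\tau^{-0.36}\le\xi/2$ and $Ry_2,Ry_3\le y_1/3$. Thus $P\ge2y_1/3$ and $y_1+Ry_3\le2P$. Inequality (10) gives $\Delta P\ge-(4\alpha\beta/n)P$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$,

$$
P(k)\ge P(N)\,e^{-8B(N,k)/n}\ge\tfrac23\tau^{0.38}.
$$

Hence $y_1(k)\ge P(k)-R\tau^{0.33}\ge\tau^{0.36}$, which completes the induction.

At $k=N_h$, (3) and (12) give $V_k(s_h)\le J\tau^{-0.36}+1/4\le1/2$. This contradicts the definition of $N_h$. ∎

**Proof of Theorem 1.** Take $n=\lfloor H/6\rfloor$, $J=4n$, and the simple trigger with $M=\lceil2JGT_0\rceil$. Give start probability $1/(3n)$ to each chain state, $1/6$ to $s_0$, and $1/(6M)$ to each leaf.

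Every policy visits a given leaf with probability at most $1/M$, so $|\theta_+|\le Gt_k/M$ there. A leaf has value $J\tanh\theta_+$. Hence $v_k\le1/2$ for $t_k\le T_0$. Lemma A.1 at the leaves gives $v_{k+1}\ge v_k-\alpha\beta_k^2$. So Assumption B.1 holds.

Let $h=\lceil n/2\rceil$. Since $n\ge H/12$, we have $\Lambda_{1/H}\ge\Lambda_{1/n}/12$. If $k\ge N_h$, then $t_k>T_0$, and Proposition B.3 gives $\Lambda_{1/H}(T_0,t_k)\ge h/12000$. For a small enough $c$, the hypothesis of the theorem therefore forces $k<N_h$.

In that case $s_h,\dots,s_n$ have value at most $1/2$ and optimal value at least $2n$. Their total start probability is at least $1/6$. The average error is thus at least $n/4$. ∎

## C. Convergence Rate Under a Given Schedule

Fix $\delta\in(0,H]$. An interval of iterations *clears* a state $s$ if $A_k(s,a^*(s))<2\delta$ at some iteration $k$ in the interval.

**Lemma C.1.** *Suppose that throughout $[k,l)$ we have $\chi=0$, $\beta\le\delta$, $d(s)\ge r>0$ and $A(s,i)\ge2\delta$, for a fixed state $s$ and action $i$. Then*

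$$
r\,\mu(i\mid s)\,B(k,l)\le m\log Y(t_l),\tag{13}
$$

$$
t_l-t_k\le\frac mr\Big(\frac{13H\,Y(t_k)}\delta\Big)^m.\tag{14}
$$

*Proof.* We have $E_i=d(A_i-\beta)\ge d\delta$. Hence $g_i\ge r\beta\mu_i$, and (13) follows from (5).

By (4), $\Delta y_i\le-\alpha d\delta/(2Z)$. Since $y_i$ stays positive, the sum $\sigma$ of $\alpha d/Z$ over $[k,l)$ is at most $2Y(t_k)/\delta$. For every action $j$ we have $E_j^-\le3Hd$. So throughout the interval,

$$
y_j\le Y(t_k)+6H\sigma\le U:=13HY(t_k)/\delta.
$$

The product of the $y_j$ is one, so $Z\le mU^{m-1}$. Therefore $r(t_l-t_k)/(mU^{m-1})\le\sigma\le U$, which is (14). ∎

The next lemma is the usual backward induction of dynamic programming.

**Lemma C.2.** *Let $D\le H$ be the largest height, and let $k_0<\dots<k_D\le k$. Suppose $\chi=0$ on $[k_0,k)$ and $H\sum_{k_0\le l<k}\alpha\beta_l^2\le\delta$. If each $[k_{h-1},k_h)$ clears all states of height $h$, then $\|V^*-V_k\|_\infty\le3D\delta$.*

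*Proof.* By Lemma A.1 and (6), no value falls by more than $\delta$ between two iterations in $[k_0,k]$. We show by induction on $h$ that states of height at most $h$ have error at most $3h\delta$ throughout $[k_h,k]$.

Let $s$ have height $h$, and let $l\in[k_{h-1},k_h)$ be an iteration that clears it. Then

$$
V_l(s)>Q_l(s,a^*(s))-2\delta\ge V^*(s)-3(h-1)\delta-2\delta.
$$

The value later falls by at most $\delta$, which proves the claim. ∎

**Proof of Theorem 2.** Put $\delta=\epsilon/(3H)$. By (2), (7) and the size of $T_1$, we have $\beta_l\le\delta$ for $t_l\ge T_1$, and $H\sum_{t_l\ge T_1}\alpha\beta_l^2\le\delta$.

Consider an interval $[l,l')$ with $t_l\ge T_1$ that fails to clear some state. By (14),

$$
t_{l'}\le t_l+\frac m{\rho_{\min}}\Big(\frac{39GH\,t_l}{\delta}\Big)^m\le t_l^{m+1}.\tag{15}
$$

If that state has height at least two, (13) also gives $\nu B(l,l')\le m(m+2)\log t_l$. Hence

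$$
\Lambda_\nu(t_l,t_{l'})\le c_m:=\log(m+1)+m(m+2).\tag{16}
$$

Let $k_0$ and $k_1$ be the first iterations with time at least $T_1$ and $T_2$, respectively. Since $(T_1+1)^{m+1}<T_2$, inequality (15) shows that $[k_0,k_1)$ clears every state.

For $h\ge2$, let $k_h$ be the first iteration with $\Lambda_\nu(t_{k_{h-1}},t_{k_h})>c_m$. By (16), the interval $[k_{h-1},k_h)$ clears every state of height $h$. One iteration advances the clock by at most one, so

$$
\Lambda_\nu(T_2,t_{k_D})\le H(c_m+1)<(m+2)^2H.
$$

Thus $k_D\le k$, and Lemma C.2 finishes the proof. ∎

**Proof of the Corollary.** Again put $\delta=\epsilon/(3H)$, and write $\beta\le\delta$ for the constant weight. Starting from iteration zero, take $D$ consecutive intervals, each of duration between $2m\ell/(\nu\beta)$ and $3m\ell/(\nu\beta)$. Their total duration is at most

$$
T=\frac{3Hm\ell}{\nu\beta}=\frac{27m^2H^4\ell^2}{\nu^2\epsilon}.
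$$

For large $C$ we have $\log Y(T)\le\ell$. By (13), each interval then clears every state. Also $H\beta^2T=\delta$, so Lemma C.2 applies. ∎

## D. Negative Transfer from an Optimal Teacher

**Proof of Theorem 3.** Take $J=n^5$, $H=2J$ and the forked trigger. Let $G$ and $T_0$ be as above. We will choose $M_1\ge M_2\ge G$ and $\omega\le1/3$. Each chain state has start probability $\omega/(3n)$, and each leaf has start probability $1/(8M_1)$. The remaining probability, which is at least $1/2$, is placed on $s_0$. The teacher plays go, 1, $\mathrm L$ and $+$, so it is optimal at every state.

**Step 1: the trigger without transfer.** All values are nondecreasing, by Lemma A.1 and (6). The leaves within each group evolve identically, according to

$$
\theta_+\mapsto\theta_++\frac{\alpha dJ}{2\cosh^2\theta_+}.
$$

This map is increasing in both $\theta_+$ and $d$. If $\pi_{\rm R}\ge1/2$, a right leaf is visited at least as often as a left leaf. If the right leaves have at least the value of the left leaves, then $\theta_{\rm R}$ does not decrease. By induction, both conditions always hold. In particular, each right leaf has $d\ge1/(4M_2)$.

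Apply (14) with $\delta=1/8$, first to action $+$ at the right leaves and then to action $\mathrm R$ at $s_0$. This gives $V_k(s_0)\ge J-1/2$ from some time $t^\circ\le M_2^{C'}$ on. Here $C'$ is absolute, and the bound does not depend on $\omega$ or $M_1$. Set $\omega=M_2^{-C'-2}$. Then $\omega t^\circ\le1/(100n)$.

**Step 2: the chain without transfer.** Since $V_k(s_0)\ge0$, all chain values are at least $-2n$. Every nonoptimal chain action has action value at most $1/4$, and so has advantage at most $3n$. Also $d\le\omega$ on the chain. While $\omega t_k\le1/(30n)$, the following property therefore holds:

$$
\text{every nonoptimal logit in the chain is at most }0.1.\tag{17}
$$

Under (17), the optimal action at a chain state has logit $\theta_*\ge-0.2$ and probability $\pi_*\ge1/4$. If its advantage is at least $2\delta$, then $\theta_*$ grows by at least $\alpha\omega\delta/(6n)$ per iteration. At the same time,

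$$
2\delta\le2H(1-\pi_*)\le4He^{0.1-\theta_*}.
$$

Hence, as long as (17) holds, every interval of duration at least

$$
L(\delta)=\frac{7n}{\omega\delta}\log\frac{3H}\delta
$$

clears every chain state.

Starting at $t^\circ$, take $2n$ consecutive intervals of duration between $L(\delta)$ and $2L(\delta)$, with $\delta=J/(16n)$. Their total duration is $O(\log n/(\omega n^2))$. For large $n$ this is at most $1/(100n\omega)$, so (17) holds throughout. The backward induction of Lemma C.2, now with nondecreasing values, shows that every chain state ends with value at least

$$
J-2n-\tfrac12-4n\delta>\tfrac14.
$$

From then on, every nonoptimal chain action has negative advantage, so (17) holds forever. Another $2n$ intervals with $\delta=1/(8n)$ bring every chain state within 1 of its optimal value. By (14) with $r=1/(8M_1)$, the left leaves also come within 1 of optimal in time polynomial in $M_1$ and $H$. This proves (a), provided $M_1$ and $M_2$ are polynomial in $G$.

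**Step 3: the trigger with the teacher.** Put $\beta=1/(4T_0)$ and $T=T_0/\omega$. Choose $M_2\ge G$, and then $M_1\ge M_2$, so that

$$
M_2\ge64KJG\beta^{-2}\log Y(T),\qquad M_1\ge16KJGT/\beta.
$$

Since $\log Y(T)=O(\log M_2)$, both can be taken polynomial in $G$.

At each leaf, all three terms of (1) favor action $+$. So every leaf has nonnegative value. We claim that every leaf has value at most $\beta/(8K)$ while $t_k\le T$.

At a left leaf, $d,d^\mu\le2/M_1$. Its value is thus at most $2JGT/M_1\le\beta/(8K)$.

For the right leaves we use induction. Suppose the claim holds before iteration $k$, where $t_k\le T$. At those earlier iterations, the state $s_0$ has $A_{\rm R}\le\beta/(8K)$, $d\ge1/2$ and $\mu_{\rm R}=0$. Hence

$$
g_{\rm R}=\pi_{\rm R}E_{\rm R}\le\pi_{\rm R}\Big(\frac{(K+1)\beta}{8K}-\frac\beta2\Big)\le-\frac{\beta\pi_{\rm R}}4.
$$

By (5), $\sum_{l<k}\alpha\pi_{\rm R}(l)\le4\beta^{-1}\log Y(T)$. At a right leaf, $d,d^\mu\le\pi_{\rm R}/M_2+1/M_1$. Its value at iteration $k$ is therefore at most

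$$
JG\Big(\frac{4\log Y(T)}{\beta M_2}+\frac T{M_1}\Big)\le\frac\beta{8K}.
$$

This proves the claim, and so $v_k\le1/2$ for $t_k\le T$. For $t_k\ge T$ the weight is zero. Every trigger state has two actions, so Lemma A.1 and (6) then give $v_{k+1}\ge v_k$.

**Step 4: the chain with the teacher.** On the chain, $d$ and $d^\mu$ are $\omega$ times their values for start probabilities $1/(3n)$. The chain therefore evolves as in Appendix B with step size $\omega\alpha$. In the rescaled time $\omega t_k$, the weight is $1/(4T_0)$ before $T_0$ and zero afterwards, so the schedule is fading. Step 3 verifies the conditions on the input in Assumption B.1.

The sum in the clock vanishes after rescaled time $T_0$. Proposition B.3 thus gives

$$
\log\tau_n\ge e^{n/1000}\log T_0>e^{n/1000}.
$$

The corresponding training time is $\tau_n/\omega\ge\tau_n$. Before that time, $V_k(s_n)\le1/2$, while $V^*(s_n)=J-2n$. The error is at least $H/5$, which proves (b). ∎
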